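\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\At}{\mathsf{At}}
\newcommand{\Fm}{\mathsf{F}}
\newcommand{\Ar}{\mathsf{A}}
\newcommand{\Thm}{\mathsf{Thm}}
\newcommand{\LBA}{\mathsf{L}^{\mathsf{BA}}}
\newcommand{\aware}{\mathsf{aware}}
\newcommand{\conc}{\mathsf{conc}}
\newcommand{\strict}{\mathsf{strict}}
\newcommand{\und}{\mathsf{undercuts}}
\newcommand{\well}{\mathsf{wellshap}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\DefRule}{\mathsf{DefRule}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\sto}{\twoheadrightarrow}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{A Direct Completeness Proof for an\\
Awareness Logic of Belief and Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

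\begin{document}
\maketitle

\begin{abstract}
Awareness logic makes it possible to reason, in one language, about what an
agent believes and about the arguments available to her. Burrieza and
Yuste-Ginel axiomatised the basic (static, single-agent) fragment of such a
logic. Their completeness proof introduces a second, relational semantics,
builds a canonical model for it, and reaches an intended model after two
truth-preserving transformations. This paper gives a simpler proof of the same
theorem: soundness and strong completeness, for the same axioms and the same
models. The countermodel is read off one Boolean valuation, and it is verified
by one induction on arguments and one on formulas. No auxiliary semantics or
model transformation is needed, and the only result we import is the
compactness of classical propositional logic.
\end{abstract}

\section{Introduction}

People hold beliefs, and they give arguments for them. Each of these two
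phenomena has a formal theory of its own. Epistemic logic describes belief by
means of possible worlds \cite{FHMV}, and its awareness variants add a
syntactic record of what the agent has in mind \cite{FH}. Structured
argumentation, as represented by ASPIC$^{+}$ \cite{MP}, describes how arguments
are assembled from deductive and defeasible steps, and how they attack each
other.

Several proposals connect belief with argument. Arguments have been treated
topologically \cite{SSV}, and deductive arguments have been analysed through
belief bases \cite{Lorini}. We are concerned with the approach of Burrieza and
Yuste-Ginel \cite{BY20,BY21} (see \cite{YG} for the wider programme), in which
ASPIC$^{+}$-style arguments are terms of the object language. Theorem~1 of
\cite{BY21} states that a Hilbert system $\LBA$ is sound and complete for the
basic fragment of their logic, that is, the fragment without dynamic modalities
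and without the operator of argument-based belief.

There is an obstacle to proving this in the textbook way. An intended model has
\emph{one} set of believed worlds, \emph{one} awareness set, \emph{one} set of
accepted rules and \emph{one} naming function, whereas in a canonical model all
four vary from world to world. The solution of \cite{BY21} is to allow the
variation and remove it afterwards. A class of Kripke models with
world-dependent components is defined, and a canonical model is shown to belong
to it. A generated submodel is then extracted, and this is finally converted
into an intended model. Each of the three structures requires its own induction
on formulas.

We never let the variation arise. We take one Boolean valuation that satisfies
the theorems of $\LBA$, and we read all four components off that valuation. The
other worlds are simply the Boolean valuations that satisfy what is believed
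according to it. Introspection forces them to agree with the first valuation on
every statement about beliefs or arguments, so the axioms about arguments have
to be examined at one point only.

The logic and the theorem are stated in Section~\ref{sec:logic}, and
completeness is proved in Section~\ref{sec:proof}. Section~\ref{sec:conc}
compares the two proofs and identifies the ideas that we borrow. Soundness is
checked in the Appendix.

\section{A logic for beliefs and structured arguments}\label{sec:logic}

The syntax, semantics and proof theory below are those of \cite{BY21}. Fix a
countable set $\At$ of propositional letters. The \textbf{language}
$\mathcal{L}=(\Fm,\Ar)$ consists of \emph{formulas} and \emph{arguments},
generated simultaneously by
\begin{align*}
\varphi &::= p \mid \lnot\varphi \mid (\varphi\land\varphi) \mid \square\varphi
 \mid \aware(\alpha) \mid \conc(\alpha)=\varphi \\
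 &\qquad \mid \strict(\alpha) \mid \und(\alpha,\alpha) \mid \well(\alpha),\\
\alpha &::= \ang{\varphi} \mid \ang{\alpha_1,\dots,\alpha_n\sto\varphi}
 \mid \ang{\alpha_1,\dots,\alpha_n\Rightarrow\varphi},
\end{align*}
where $p\in\At$ and $n\geq 1$. The symbols $\to$, $\leftrightarrow$ and $\bot$
are the usual abbreviations, and $\square$ expresses implicit belief. A formula
whose main operator is $\aware$, $\conc$, $\strict$, $\und$ or $\well$ will be
called an \textbf{argument atom}. The three forms of argument are,
respectively, atomic arguments, arguments ending in a deductive step, and
arguments ending in a defeasible step. In each case the displayed $\varphi$ is
the \textbf{conclusion} $\Conc(\alpha)$.

A \textbf{rule} is a sequence of formulas
$R=((\varphi_1,\dots,\varphi_n),\varphi)$ with $n\geq1$, and $\alpha^{R}$ is the
argument $\ang{\ang{\varphi_1},\dots,\ang{\varphi_n}\Rightarrow\varphi}$.%
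\footnote{Admitting shorter sequences as rules would affect no truth value,
since no argument can use them.}
The following \textbf{notation} is in force throughout. Given arguments
$\alpha_1,\dots,\alpha_n$ and a formula $\varphi$, we write
\begin{gather*}
\sigma:=\ang{\alpha_1,\dots,\alpha_n\sto\varphi},\qquad
\delta:=\ang{\alpha_1,\dots,\alpha_n\Rightarrow\varphi},\\
\varphi_i:=\Conc(\alpha_i),\qquad
R:=((\varphi_1,\dots,\varphi_n),\varphi).
\end{gather*}
We call $R$ the \emph{top rule} of $\delta$. It is also the top rule of
$\alpha^R$. The set of defeasible rules of an argument is given by
$\DefRule(\ang{\varphi})=\emptyset$,
$\DefRule(\sigma)=\bigcup_i\DefRule(\alpha_i)$ and
$\DefRule(\delta)=\{R\}\cup\bigcup_i\DefRule(\alpha_i)$.

For classical propositional logic, the letters, the formulas $\square\psi$ and
the argument atoms all count as unanalysed variables. We identify an assignment
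of truth values to these variables with the set of formulas that it makes true.
Thus a \textbf{valuation} is a set $u\subseteq\Fm$ such that, for all
$\varphi,\psi\in\Fm$,
\[
\lnot\varphi\in u \iff \varphi\notin u,
\qquad\qquad
\varphi\land\psi\in u \iff \varphi\in u \text{ and } \psi\in u .
\]
Classical consequence, $X\vdash_0\varphi$, holds iff every valuation that
includes $X$ contains $\varphi$. We use \textbf{propositional compactness}
\cite[Section~1.7]{Enderton} in this form: if $X\vdash_0\varphi$, then
$\psi_1\to(\cdots\to(\psi_k\to\varphi))$ is a tautology for some
$\psi_1,\dots,\psi_k\in X$ with $k\geq0$.

\medskip
A \textbf{model} is a tuple $M=(W,\cB,\cO,\cD,\nf,\|\cdot\|)$ in which:
\begin{itemize}
\item $W$ is a set of worlds and $\emptyset\neq\cB\subseteq W$;
\item $\cO\subseteq\Ar$ is the awareness set;
\item $\cD$ is a set of rules (the accepted defeasible rules), and each
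$((\varphi_1,\dots,\varphi_n),\varphi)\in\cD$ satisfies
\begin{equation}\label{eq:adm}
\{\varphi_1,\dots,\varphi_n,\varphi\}\nvdash_0\bot
\qquad\text{and}\qquad
\{\varphi_1,\dots,\varphi_n\}\nvdash_0\varphi;
\end{equation}
\item $\nf$ is a partial function from rules to $\At$ (the naming function);
\item $\|p\|\subseteq W$ for each $p\in\At$.
\end{itemize}
The set $WS^M$ of \textbf{well-shaped arguments} is determined by the recursion
\begin{enumerate}
\item[(W1)] $\ang{\varphi}\in WS^M$;
\item[(W2)] $\sigma\in WS^M$ iff $\alpha_1,\dots,\alpha_n\in WS^M$ and
$\{\varphi_1,\dots,\varphi_n\}\vdash_0\varphi$;
\item[(W3)] $\delta\in WS^M$ iff $\alpha_1,\dots,\alpha_n\in WS^M$ and $R\in\cD$.
\end{enumerate}
\textbf{Truth} at $w\in W$ has the classical clauses for $\lnot$ and $\land$,
together with:
\begin{center}
\begin{tabular}{rcl}
$M,w\models p$ & iff & $w\in\|p\|$,\\
$M,w\models\square\varphi$ & iff & $M,w'\models\varphi$ for all $w'\in\cB$,\\
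$M,w\models\aware(\alpha)$ & iff & $\alpha\in\cO$,\\
$M,w\models\conc(\alpha)=\varphi$ & iff & $\Conc(\alpha)=\varphi$,\\
$M,w\models\strict(\alpha)$ & iff & $\DefRule(\alpha)=\emptyset$,\\
$M,w\models\well(\alpha)$ & iff & $\alpha\in WS^M$,\\
$M,w\models\und(\alpha,\beta)$ & iff &
 $\beta$ ends in a defeasible step, with top rule $R$,\\
 & & $\nf(R)$ is defined, and $\Conc(\alpha)=\lnot\nf(R)$.
\end{tabular}
\end{center}
We write $\Gamma\models\chi$ if $M,w\models\chi$ whenever all members of
$\Gamma$ are true at $(M,w)$.

Table~\ref{tab:ax} displays the \textbf{axiom system} $\LBA$, with its original
numbering.\footnote{In \cite{BY21} the schemes of (Ax1) are named but not
listed. Their customary variants are interderivable by (Ax0), K and the two
rules. The side condition of (Ax22) is printed there as ``$\Conc(\alpha)\neq
\lnot p$ for some $p\in\At$''. The negation must take wide scope for the axiom
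to be sound, and we have worded the condition accordingly.}
Its set of theorems is $\Thm$. We write $\Gamma\vdash\chi$ if
$\gamma_1\to(\cdots\to(\gamma_k\to\chi))\in\Thm$ for some
$\gamma_1,\dots,\gamma_k\in\Gamma$ with $k\geq 0$.

\begin{theorem}[Burrieza and Yuste-Ginel]\label{thm:main}
For every $\Gamma\subseteq\Fm$ and every $\chi\in\Fm$, we have
$\Gamma\vdash\chi$ iff $\Gamma\models\chi$. That is, $\LBA$ is sound and
strongly complete for the class of all models.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\textbf{Modal core}}\\
(Ax0) & all propositional tautologies\\
(Ax1) & K: $\square(\varphi\to\psi)\to(\square\varphi\to\square\psi)$
        \qquad D: $\lnot\square\bot$\\
      & 4: $\square\varphi\to\square\square\varphi$
        \qquad 5: $\lnot\square\varphi\to\square\lnot\square\varphi$\\
\hline
\multicolumn{2}{l}{\textbf{Introspection}}\\
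(Ax2), (Ax3) & $\theta\to\square\theta$ and $\lnot\theta\to\square\lnot\theta$,
   for $\theta=\aware(\alpha)$\\
(Ax4), (Ax5) & $\theta\to\square\theta$ and $\lnot\theta\to\square\lnot\theta$,
   for $\theta=\well(\alpha)$\\
(Ax6), (Ax7) & $\theta\to\square\theta$ and $\lnot\theta\to\square\lnot\theta$,
   for $\theta=\und(\alpha,\beta)$\\
\hline
\multicolumn{2}{l}{\textbf{Syntactic operators}}\\
(Ax8) & $\conc(\alpha)=\varphi$, \quad if $\Conc(\alpha)=\varphi$\\
(Ax9) & $\lnot(\conc(\alpha)=\varphi)$, \quad if $\Conc(\alpha)\neq\varphi$\\
(Ax10) & $\strict(\alpha)$, \quad if $\DefRule(\alpha)=\emptyset$\\
(Ax11) & $\lnot\strict(\alpha)$, \quad if $\DefRule(\alpha)\neq\emptyset$\\
\hline
\multicolumn{2}{l}{\textbf{Well-shapedness}}\\
(Ax12) & $\well(\ang{\varphi})$\\
(Ax13) & $\well(\sigma)\to\bigwedge_i\well(\alpha_i)$\\
(Ax14) & $\bigwedge_i\well(\alpha_i)\to\well(\sigma)$,
   \quad if $\{\varphi_1,\dots,\varphi_n\}\vdash_0\varphi$\\
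(Ax15) & $\lnot\well(\sigma)$,
   \quad if $\{\varphi_1,\dots,\varphi_n\}\nvdash_0\varphi$\\
(Ax16) & $\big(\bigwedge_i\well(\alpha_i)\land\well(\alpha^R)\big)
   \leftrightarrow\well(\delta)$\\
(Ax17) & $\well(\delta)\to\lnot\well(\ang{\ang{\varphi_1},\dots,
   \ang{\varphi_n},\ang{\varphi}\sto\bot})$\\
(Ax18) & $\well(\delta)\to\lnot\well(\sigma)$\\
\hline
\multicolumn{2}{l}{\textbf{Undercutting}}\\
(Ax19) & $\und(\ang{\lnot p},\alpha^R)\to\lnot\und(\ang{\lnot q},\alpha^R)$,
   \quad if $p\neq q$\\
(Ax20) & $\lnot\und(\alpha,\ang{\varphi})$\\
(Ax21) & $\lnot\und(\alpha,\sigma)$\\
(Ax22) & $\lnot\und(\alpha,\beta)$,
   \quad if $\Conc(\alpha)$ is not a negated letter\\
(Ax23) & $\big(\und(\ang{\lnot p},\alpha^R)\land\conc(\alpha)=\lnot p\big)
   \to\und(\alpha,\delta)$\\
(Ax24) & $\big(\und(\alpha,\delta)\land\conc(\alpha)=\lnot p\big)
   \to\und(\ang{\lnot p},\alpha^R)$\\
\hline
\multicolumn{2}{l}{\textbf{Rules}}\\
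(MP) & $\varphi,\ \varphi\to\psi\ /\ \psi$\\
(Nec) & $\varphi\ /\ \square\varphi$\\
\hline
\end{tabular}
\caption{The system $\LBA$. Here $p,q\in\At$, and $\sigma$, $\delta$,
$\varphi_i$, $R$ are as in the standing notation.}
\label{tab:ax}
\end{table}

\section{A direct proof of completeness}\label{sec:proof}

We first write down the countermodel. We then check its doxastic part and its
argumentative part separately, and combine the two in a truth lemma.

\paragraph{The countermodel.}
Suppose that $\Gamma\nvdash\chi$. Then $\Thm\cup\Gamma\nvdash_0\chi$. Otherwise
compactness would give a tautology leading from finitely many theorems and
finitely many members of $\Gamma$ to $\chi$, and detaching the theorems by (MP)
would show $\Gamma\vdash\chi$. So we can fix a valuation $v$ with
\[
\Thm\cup\Gamma\subseteq v \qquad\text{and}\qquad \chi\notin v .
\]
Put $T:=\{\psi\mid\square\psi\in v\}$, and define
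$M=(W,\cB,\cO,\cD,\nf,\|\cdot\|)$ by
\begin{align*}
\cB&:=\{u\mid u\text{ is a valuation and }T\subseteq u\}, &
\cO&:=\{\alpha\mid\aware(\alpha)\in v\},\\
W&:=\{v\}\cup\cB, &
\cD&:=\{R\mid\well(\alpha^R)\in v\},\\
\|p\|&:=\{u\in W\mid p\in u\}, &
\nf&:=\{(R,p)\mid\und(\ang{\lnot p},\alpha^R)\in v\},
\end{align*}
where $p$ ranges over $\At$ and $R$ over rules.

\begin{lemma}[Beliefs]\label{lem:bel}\leavevmode
\begin{itemize}
\item[i)] For every $\psi\in\Fm$: $\square\psi\in v$ iff $\psi\in u$ for all
$u\in\cB$.
\item[ii)] If $\theta$ is an argument atom or has the form $\square\psi$, and
$u\in W$, then $\theta\in u$ iff $\theta\in v$.
\end{itemize}
\end{lemma}

\begin{proof}
i) From left to right, this is the definition of $\cB$. The right-hand side
says that $T\vdash_0\psi$. If it holds, compactness gives a tautology
$\psi_1\to(\cdots\to(\psi_k\to\psi))$ with every $\psi_j\in T$. By (Nec) and K,
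$\square\psi_1\to(\cdots\to(\square\psi_k\to\square\psi))$ is a theorem. This
theorem and all the $\square\psi_j$ lie in $v$, hence so does $\square\psi$.

ii) Let $\lambda$ be whichever of $\theta$ and $\lnot\theta$ lies in $v$. We
claim that $\square\lambda\in v$. If the main operator of $\theta$ is $\conc$
or $\strict$, then one of $\theta$ and $\lnot\theta$ is an axiom, by
(Ax8)--(Ax11). That axiom lies in $v$, so it is $\lambda$, and (Nec) applies.
In all other cases $\lambda\to\square\lambda$ is an instance of 4, 5 or
(Ax2)--(Ax7). This proves the claim. Hence $\lambda\in T$, and so $\lambda$
lies in every $u\in\cB$ as well as in $v$.
\end{proof}

\begin{lemma}[Arguments]\label{lem:arg}
$M$ is a model. Moreover, for every argument atom $\theta$ and every $u\in W$,
we have $M,u\models\theta$ iff $\theta\in v$.
\end{lemma}

\begin{proof}
Axiom D gives $\square\bot\notin v$, so $\cB\neq\emptyset$ by
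Lemma~\ref{lem:bel}.i. By (Ax19), $\nf$ is a partial function. Now let
$R=((\varphi_1,\dots,\varphi_n),\varphi)\in\cD$. By (Ax17) and (Ax18) with
$\delta=\alpha^R$, neither of
\[
\well(\ang{\ang{\varphi_1},\dots,\ang{\varphi_n},\ang{\varphi}\sto\bot}),
\qquad
\well(\ang{\ang{\varphi_1},\dots,\ang{\varphi_n}\sto\varphi})
\]
lies in $v$. If $R$ violated \eqref{eq:adm}, one of these two formulas would be
a theorem, by (Ax12) and (Ax14). So $R$ satisfies \eqref{eq:adm}, and $M$ is a
model.

The second assertion holds for $\aware$ by the definition of $\cO$, and for
$\conc$ and $\strict$ by (Ax8)--(Ax11).

For $\well$, consider the set $S:=\{\alpha\mid\well(\alpha)\in v\}$. With $S$
in place of $WS^M$, clause (W1) holds by (Ax12), clause (W2) by (Ax13)--(Ax15),
and clause (W3) by (Ax16) and the definition of $\cD$. The two sets obey the
same recursion, so $S=WS^M$ by induction on arguments.

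Finally, let $\theta=\und(\alpha,\beta)$. If $\beta$ does not end in a
defeasible step, or if $\Conc(\alpha)$ is not a negated letter, then
$M,u\not\models\theta$, and $\theta\notin v$ by (Ax20)--(Ax22). Otherwise, let
$R$ be the top rule of $\beta$ and let $\Conc(\alpha)=\lnot p$. Then
\[
\theta\in v
\iff \und(\ang{\lnot p},\alpha^R)\in v
\iff \nf(R)=p
\iff M,u\models\theta .
\]
The first step uses (Ax8), (Ax23) and (Ax24), the second is the definition of
$\nf$, and the third is the truth clause.
\end{proof}

\begin{lemma}[Truth]\label{lem:truth}
For every $\varphi\in\Fm$ and every $u\in W$: $M,u\models\varphi$ iff
$\varphi\in u$.
\end{lemma}

\begin{proof}
We argue by induction on $\varphi$, with letters and argument atoms as base
cases. Letters are covered by the definition of $\|\cdot\|$, and argument atoms
by Lemmas~\ref{lem:arg} and~\ref{lem:bel}.ii. The steps for $\lnot$ and $\land$
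hold because $u$ is a valuation. For $\square$, the induction hypothesis and
the two items of Lemma~\ref{lem:bel} give, in this order,
\[
M,u\models\square\psi
\iff \psi\in u'\text{ for all }u'\in\cB
\iff \square\psi\in v
\iff \square\psi\in u. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Gamma\nvdash\chi$, take $v$ and $M$ as above. By Lemma~\ref{lem:truth},
every member of $\Gamma$ is true at $(M,v)$ and $\chi$ is false there. Hence
$\Gamma\not\models\chi$. The other direction is soundness, which is proved in
the Appendix.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

\paragraph{Closely related work.}
The closest work is the appendix of \cite{BY21}, which contains the only
earlier proof of Theorem~\ref{thm:main} that we have seen. Our definitions of
$\cO$, $\cD$ and $\nf$ are the canonical clauses given there, applied at a
single point. The clause for $\cO$ goes back to Fagin and Halpern \cite{FH}.
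What we remove is the apparatus around those clauses: the class of Kripke
models and its uniform subclass, the second truth definition, the accessibility
relation with its frame conditions, and both transformation lemmas. That proof
passes through three structures and calls for three inductions on formulas, two
of which contain an induction on arguments. Ours has one structure and one
induction of each kind.

The modal ingredients are classical, and we claim no novelty for them. That
single-agent $KD45$ can be interpreted by a nonempty set of worlds, instead of
a relation, is well known (see \cite[Chapter~3]{FHMV} and
\cite{Pietruszczak}). The set $T$ is stable in the sense of Stalnaker
\cite{Stalnaker}, and the representation of stable sets by sets of truth
assignments is familiar from autoepistemic logic \cite{Moore}.
Lemma~\ref{lem:bel}.i is the usual argument for the existence lemma
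\cite[Chapter~4]{BRV}, with propositional compactness in the role of
Lindenbaum's lemma. Building a canonical model around one fixed point is also a
standard device, used for instance with the global modality
\cite[Chapter~7]{BRV}. Our contribution is to show that these ideas produce an
intended model of $\mathcal{L}$ in one step, syntactic components included.

\paragraph{Future work.}
Two questions raised in \cite{BY21} lie outside the scope of this paper. One is
the axiomatisation of argument-based belief, whose truth clause refers to the
grounded extension of a possibly infinite argumentation framework. The other is
the extension to several agents. There Lemma~\ref{lem:bel}.ii has no direct
analogue, because one agent may be uncertain about the beliefs of another, and
a relational construction seems the natural choice.

\section*{Appendix (Soundness part of Theorem~\ref{thm:main})}

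Let $M$ be any model. We check that each axiom holds at all its worlds.

\paragraph{Modal core and introspection.}
(Ax0) holds because the connectives are classical. K holds because $\square$
quantifies universally over $\cB$, and D because $\cB\neq\emptyset$. The truth
value of an argument atom, or of a formula $\square\psi$, is the same at every
world. Hence $\lambda\to\square\lambda$ holds whenever $\lambda$ is such a
formula or its negation. This covers 4, 5 and (Ax2)--(Ax7).

\paragraph{Syntactic operators and well-shapedness.}
(Ax8)--(Ax11) restate truth clauses. (Ax12) is (W1), and (Ax13)--(Ax15) follow
from (W2). By (W1) and (W3), $\alpha^R\in WS^M$ iff $R\in\cD$, so (Ax16)
restates (W3). If $\delta\in WS^M$, then $R\in\cD$, and so $R$ satisfies
\eqref{eq:adm}. By (W2), neither
$\ang{\ang{\varphi_1},\dots,\ang{\varphi_n},\ang{\varphi}\sto\bot}$ nor
$\sigma$ is then well-shaped. This gives (Ax17) and (Ax18).

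\paragraph{Undercutting.}
(Ax20)--(Ax22) are immediate from the truth clause, since $\nf$ takes its
values in $\At$. The formula $\und(\ang{\lnot p},\alpha^R)$ is true iff
$\nf(R)=p$. This gives (Ax19), because $\nf$ is a partial function. When
$\Conc(\alpha)=\lnot p$, the formula $\und(\alpha,\delta)$ is also true iff
$\nf(R)=p$. This gives (Ax23) and (Ax24).

\paragraph{Rules.}
(MP) and (Nec) preserve truth at all worlds of $M$, the latter because
$\cB\subseteq W$. So every theorem is true at every world of every model, and
$\Gamma\vdash\chi$ implies $\Gamma\models\chi$. \qed

\end{document}
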